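# Exact Regret Constant in Feature-Based Dynamic Pricing with Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-based dynamic pricing, a seller sees a feature vector, posts a price, and learns only whether the item was sold. The buyer's valuation is an unknown linear function of the features plus noise. We study i.i.d. features and noise with a known distribution on finitely many values, and we determine the optimal regret including its leading constant. We prove a lower bound $C(\theta)\log T$ at almost every parameter $\theta$, although the usual Graves–Lai bound is zero in this problem. The constant is the weight of the cheapest basis of feature vectors, where each vector is weighted by the reciprocal of a Shannon capacity per unit cost. When some buyers never buy, we obtain it from a convex program, for finitely supported and for diffuse features. We then give an algorithm that attains $C(\theta)$ uniformly in $\theta$. This also determines the minimax and Bayes regrets up to a factor $1+o(1)$.

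## 1 Introduction

Dynamic pricing is a basic problem of sequential learning from one bit per round. In its feature-based form, each product has a feature vector $x\in\mathbb R^d$, and the buyer's valuation is $\langle\theta,x\rangle$ plus noise. The seller does not know $\theta$. She posts a price and observes whether it is accepted. Her regret is the revenue lost relative to a seller who knows $\theta$.

The nature of the problem depends on the noise. Without noise it is a search problem, and with smooth noise it is a regular estimation problem. With finitely supported noise, as when buyers fall into a few segments, it is neither. The best price sits at a jump of the demand curve, so the seller must locate the jump to within about $1/T$ from noisy answers. Every price above the jump costs a constant amount. This paper determines the optimal regret in this third setting.

### 1.1 Related work

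For a fixed valuation without features, Kleinberg and Leighton [1] showed that the optimal regret is $\Theta(\log\log T)$. The noiseless problem with features was studied by Cohen et al. [2], and Liu et al. [3] obtained $O(d\log\log T+d\log d)$. For known smooth log-concave noise, Javanmard and Nazerzadeh [4] and Xu and Wang [5] proved logarithmic bounds. Their assumptions exclude atoms.

Demand curves with jumps were studied by den Boer and Keskin [6] and, closest to our work, by Cesa-Bianchi et al. [7]. For finitely many valuations whose probabilities have a known lower bound, the latter obtain $O(\log T\log\log T)$. Running one copy of their algorithm per feature vector covers finite feature sets. Further results on jumps [8, 9, 10] give bounds polynomial in $T$. All these papers treat an unknown demand shape, which is a harder problem than ours. For known discrete noise, the order $\log T$ is to be expected from noisy binary search. To our knowledge, neither a matching lower bound nor the optimal constant was known.

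**Optimal constants:** Lai and Robbins [11] and Graves and Lai [12] characterize logarithmic regret by a program with one divergence constraint per alternative parameter. Matching algorithms are known for broad classes with finitely many actions [12, 13, 14]. Like them, we solve the lower-bound program at a pilot estimate, and like [13] we let our tests ignore deviations below a vanishing threshold. In our problem, however, the Graves–Lai program gives the wrong value.

**Noisy search and coding:** our lower bound adapts Rissanen's almost-everywhere argument [15]. Our scalar search is probabilistic bisection, also called posterior matching [16, 17, 18], followed by a search among the visited points, in the spirit of [19, 20]. Capacity per unit cost is due to Verdú [21]. Alternating search with confirmation is the scheme of Yamamoto and Itoh [22]. The evidence that a search itself provides corresponds to the red-alert exponent of [23].

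**Contribution:** first, we prove a regret lower bound that combines mutual information with the linear dependencies among the features (Theorem 2). Second, we give an algorithm, Zoom–Check–Commit (ZCC), that matches it uniformly over parameters (Theorem 3). Third, we deduce the exact minimax and Bayes constants (Corollary 4).

## 2 Problem Setup

The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The features $x_t$ are i.i.d. from a distribution $\mu$ on the Euclidean unit ball, whose support $\mathcal X$ spans $\mathbb R^d$. The noise is described by
$$\xi_1<\dots<\xi_K,\qquad 1\ge q_1>\dots>q_K>q_{K+1}=0 .$$
Independently in each round, the buyer has valuation $v_k(x_t)=\langle\theta,x_t\rangle+\xi_k$ with probability $q_k-q_{k+1}$. With the remaining probability $1-q_1$, the buyer refuses every price. We assume $v_k(x)\in(0,1)$ for all $k$, $\theta\in\Theta$ and $x\in\mathcal X$. The seller knows $\Theta$, $\mu$, the noise distribution and the horizon $T$.

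After seeing $x_t$, the seller posts $p_t\in[0,1]$ and observes the sale indicator $Y_t$. The sale probability is
$$D_\theta(x,p)=q_k\quad\text{for } v_{k-1}(x)<p\le v_k(x),$$
with $v_0=-\infty$ and $v_{K+1}=\infty$. A prescribed price outside $[0,1]$ is clipped, which does not change the feedback. The gap and the regret are
$$\Delta_\theta(x,p)=\max_k v_k(x)q_k-pD_\theta(x,p),\qquad R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(x_t,p_t).$$
The gaps just below and just above the $k$-th jump are
$$\Delta_k^-(x)=\Delta_\theta(x,v_k(x)),\qquad \Delta_k^+(x)=\Delta_k^-(x)+v_k(x)(q_k-q_{k+1}).$$
Both are Lipschitz in $(\theta,x)$, and $\Delta_k^+$ is bounded away from zero. Let $g=\min_k(q_k-q_{k+1})$ and $s=\min_k(\xi_{k+1}-\xi_k)$, with $s=1$ if $K=1$.

We treat three cases. The first is the standard model.

- **Case I:** $q_1=1$, and $\mu$ is arbitrary.
- **Case II:** $q_1<1$, and $\mathcal X$ is finite.
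- **Case III:** $q_1<1$, $\mu$ gives no mass to proper linear subspaces, and some $u$ satisfies $\langle u,x\rangle>0$ on $\mathcal X$. An example is an intercept together with features that have a joint density.

In Case II, a *flat* is a proper subspace spanned by a possibly empty subset of $\mathcal X$. In Case III the only flat is $\{0\}$. A flat $L$ is a *face* if some $u\perp L$ satisfies $\langle u,x\rangle>0$ on $\mathcal X\setminus L$. We write $\operatorname{codim}L=d-\dim L$.

## 3 Regret Lower Bound

Fix horizons $T_n\ge 2^n$. An algorithm, which may depend on the horizon, is *consistent* if $R_{T_n}(\theta)=o(T_n^\epsilon)$ for every $\epsilon>0$ and Lebesgue-almost every $\theta$. Limits in this section are taken along $T=T_n$.

Let $\mathrm{kl}$ be the Bernoulli divergence, and define
$$\kappa_k=\mathrm{kl}(q_{k+1},q_k),\qquad I_k(a,b)=\inf_{0<\rho<1}\{a\,\mathrm{kl}(q_k,\rho)+b\,\mathrm{kl}(q_{k+1},\rho)\}.$$
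Each jump is a binary channel, with input "below or above" and output "sale or no sale". The quantity $I_k(1-\alpha,\alpha)$ is its mutual information when the input is "above" with probability $\alpha$. For $a,b>0$ the infimum is attained at $\bar q=(aq_k+bq_{k+1})/(a+b)$, and
$$b\kappa_k=I_k(a,b)+(a+b)\,\mathrm{kl}(\bar q,q_k).\tag{1}$$
Since $I_k(a,b)\ge b\,\mathrm{kl}(q_{k+1},\bar q)$, we have $I_k(a,b)\uparrow b\kappa_k=:I_k(\infty,b)$ as $a\to\infty$. We use $0\cdot\infty=0$.

Fix $0<\eta<s/2$ and a finite Borel partition of $\mathcal X$ into cells $U$. Let $a_{U,k}\log T$ be the expected number of rounds with $x_t\in U$ and $p_t-v_k(x_t)\in[-\eta,0]$. Define $b_{U,k}\log T$ in the same way with the interval $(0,\eta]$.

**Lemma 1.** *Consider a consistent algorithm.*

*(a) For each proper subspace $L$ and each choice of $\rho_{U,k}\in(0,1)$, almost every $\theta$ satisfies*
$$\liminf\sum_{U\not\subset L}\sum_k\big[a_{U,k}\,\mathrm{kl}(q_k,\rho_{U,k})+b_{U,k}\,\mathrm{kl}(q_{k+1},\rho_{U,k})\big]\ge\operatorname{codim}L .$$

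*(b) In Cases II and III, for each face $L$, almost every $\theta$ satisfies*
$$\liminf\sum_{U\not\subset L}\sum_k b_{U,k}\,\kappa_k\ge\operatorname{codim}L+1 .$$

Part (a) says that each direction invisible from $L$ needs $\log T$ nats of information. Part (b) concerns errors that only make the seller underprice, which she need not notice while selling. About $T^{\operatorname{codim}L}$ such wrong conclusions are possible, and their total probability must be at most about $1/T$.

We now define the constant. The regret per nat of information at $x$ is
$$c_\theta(x)=\min_k\inf_{0<\alpha<1}c_\theta(x,k,\alpha),\qquad c_\theta(x,k,\alpha)=\frac{(1-\alpha)\Delta_k^-(x)+\alpha\Delta_k^+(x)}{I_k(1-\alpha,\alpha)} .$$
In Case I, let
$$C(\theta)=\inf\Big\{\sum_{l=1}^d c_\theta(x_l):\ x_1,\dots,x_d\in\mathcal X\text{ linearly independent}\Big\}.\tag{2}$$
In Cases II and III, a *design* is a finite list of *probes* $(x_i,k_i,a_i,b_i)$ with $x_i\in\mathcal X$ and $a_i,b_i\in[0,\infty)$. Its cost is $\sum_i[a_i\Delta^-_{k_i}(x_i)+b_i\Delta^+_{k_i}(x_i)]$. Let $C(\theta)$ be the infimum of the cost subject to
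$$\sum_{i:\,x_i\notin L}I_{k_i}(a_i,b_i)\ge\operatorname{codim}L\quad\text{for every flat }L,\tag{3}$$
$$\sum_{i:\,x_i\notin L}b_i\kappa_{k_i}\ge\operatorname{codim}L+1\quad\text{for every face }L.\tag{4}$$

**Theorem 2.** *In Cases I–III, every consistent algorithm satisfies*
$$\liminf R_T(\theta)/\log T\ge C(\theta)\quad\text{for almost every }\theta\in\Theta .$$

The proofs are in Appendix B. If the algorithm does not depend on the horizon, then $R_T$ is nondecreasing, and taking $T_n=2^n$ gives the bound over all $T$.

A change of measure to one alternative at a time yields (4) with right-hand side $1$, and it does not yield (3). In Case I it yields zero. There, any other parameter can be refuted by a single refusal just above $v_1$ or a single sale at $v_K$.

## 4 ZCC Algorithm

ZCC refines an estimate of $\theta$ in $m$ stages and then commits to it. Its parameters are
$$h=(\log T)^{1/4},\qquad m=\lceil h^3\rceil,\qquad r=e^{-h^{5/4}},\qquad \delta_j=e^{-h^{3/2}-jh}.$$
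Stage $j$ aims at accuracy $\delta_j$. Note that $Te^{-mh}\le1$.

The *cautious price* for $(\hat\theta,\delta)$ is $\langle\hat\theta,x\rangle+\xi_{\hat k(x)}-\delta$, where $\hat k(x)$ maximizes $(\langle\hat\theta,x\rangle+\xi_k)q_k$. With $u=\theta-\hat\theta$, it satisfies
$$\begin{aligned}\langle u,x\rangle\ge-\delta&\ \Longrightarrow\ D_\theta\ge q_{\hat k(x)}\ \text{ and }\ \Delta_\theta\le\|u\|+\delta,\\ \langle u,x\rangle<-\delta&\ \Longrightarrow\ D_\theta\le q_{\hat k(x)}-g.\end{aligned}\tag{5}$$

A *query* has a site $x$, a jump $k$, a centre $\hat\theta$ and an offset $y$. The seller waits until $\|x_t-x\|\le r$ and then posts $\langle\hat\theta,x_t\rangle+\xi_k+y$. While waiting, she posts the cautious price for $(\hat\theta_0,\delta_0)$, where $\hat\theta_0$ is the pilot estimate.

A *plan* has two parts:

- An $N$-periodic sequence $B_1,B_2,\dots$. Each $B_j$ consists of $d$ *searches* $(x,k,\alpha)$, with $0<\alpha<1$ and linearly independent sites $x\in\mathcal X$.
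- A finite list of *checks* $(x,k,w)$, with $x\in\mathcal X$ and $w>0$.

Its cost is
$$\frac1N\sum_{j=1}^N\sum_{(x,k,\alpha)\in B_j}c_\theta(x,k,\alpha)+\sum_{(x,k,w)}w\Delta_k^+(x).$$
ZCC takes a finite family of plans, constructed in Appendix C.1. It also uses a simple routine $\mathrm{Coarse}(\delta)$, given in Lemma 6, which reaches accuracy $\delta$ with probability $1-\delta$.

**Algorithm 1: main routine of ZCC**

1. Set $\hat\theta_0=\mathrm{Coarse}(\delta_0)$. Select the plan of least cost at $\hat\theta_0$.
2. For $j=1,\dots,m$:
   - For each $(x,k,\alpha)\in B_j$, run Algorithm 2 with centre $\hat\theta_{j-1}$ and $\delta=\delta_{j-1}$. Call its output $z_x$.
   - Solve the $d$ equations $\langle\hat\theta_j-\hat\theta_{j-1},x\rangle=z_x$. Abort if $\|\hat\theta_j-\hat\theta_{j-1}\|>2\delta_{j-1}$.
   - For each check $(x,k,w)$, make $n=\lceil wh\rceil$ queries with centre $\hat\theta_j$ and offset $2\delta_j$. Abort if there are more than $nq_{k+1}+h^{2/3}$ sales.
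3. Post the cautious price for $(\hat\theta_m,\delta_m)$. Abort if some open affine halfspace contains the features of at least $\log^2T$ rounds of this step, and the average of $q_{\hat k(x_t)}-Y_t$ over those rounds is at least $g/2$.
4. After any abort, compute $\tilde\theta=\mathrm{Coarse}(1/T)$ from new data. Post the cautious price for $(\tilde\theta,1/T)$ until the end.

**Algorithm 2: search $(x,k,\alpha)$ at scale $\delta$**

Write $\bar q=(1-\alpha)q_k+\alpha q_{k+1}$, and let $P_q$ be the Bernoulli mass function.

1. Let $\ell=\delta e^{\sqrt h}$ and $n=\lceil(h+h^{3/4})/I_k(1-\alpha,\alpha)\rceil$. Draw $\zeta$ uniformly from $[0,1]$. Let $f_0$ be the uniform density on $[-\zeta\ell,(1-\zeta)\ell]$.
2. For $t=1,\dots,n$, query the smallest offset $y_t$ with $\int_{-\infty}^{y_t}f_{t-1}=\alpha$. Given the answer $Y_t$, set
$$f_t(z)=\frac{f_{t-1}(z)}{P_{\bar q}(Y_t)}\times\begin{cases}P_{q_{k+1}}(Y_t),&z<y_t,\\ P_{q_k}(Y_t),&z\ge y_t.\end{cases}$$
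3. The points $y_t$ cut the initial interval into at most $n+1$ pieces. Select a piece $J$ by binary search. Each comparison queries one $y_t$ a further $\lceil\sqrt h\rceil$ times, and moves right if the sale frequency exceeds $(q_k+q_{k+1})/2$.
4. Return the midpoint of $J$ if the following conditions hold, and abort otherwise:
$$\Big|\sum_{t\le n}Y_t-n\bar q\Big|\le h^{2/3},\qquad |J|\le\delta e^{-h-\sqrt h},\qquad\int_Jf_n\ge e^{-\sqrt h}.\tag{6}$$

**Role of the stages:** an error of size $\delta_j$ that only underprices loses about $T\delta_j$. It must therefore survive with probability at most about $1/(T\delta_j)$. The later stages provide this amount of evidence, provided that the searches are counted as evidence along with the checks. Errors that overprice are caught in Step 3.

## 5 Examples

**Diffuse features.** In Case I, suppose that $\mu$ gives no mass to proper subspaces. Then every neighbourhood in $\mathcal X$ contains a basis, so
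$$C(\theta)=d\,\min_{x\in\mathcal X}c_\theta(x).$$
In Case I, $c_\theta(x)=0$ exactly when the lowest valuation is an optimal price for $x$. This agrees with the $\log\log T$ regret of the noiseless problem.

**Searching at a suboptimal jump.** Let $(q_1,q_2)=(1,1/2)$ and $(v_1,v_2)=(0.39,0.8)$, so that $v_2$ is optimal. Searching at $v_2$ costs at least $0.4/\log2\approx0.577$ per nat. Searching at $v_1$ with $\alpha=0.1$ costs about $0.228$. The cheapest way to find the optimal price is therefore to locate a different price.

**Buyers who never buy.** Let $K=1$ and $q_1=q<1$, so that $\Delta_1^-=0$ and $\kappa_1=-\log(1-q)$. Then
$$C(\theta)=\frac{(d+1)\,q}{\kappa_1}\min_{x\in\mathcal X}v_1(x)\ \text{ in Case III},\qquad C(\theta)=\frac{2q}{\kappa_1}\sum_{x\in\mathcal X}v_1(x)\ \text{ if }\mathcal X\text{ is a basis}.$$
These exceed the one-alternative bound by factors of $d+1$ and $2$, respectively.

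## 6 Theoretical Analysis

**Theorem 3.** *In Cases I–III, for every $\varepsilon>0$ there are a finite family of plans and a horizon $T_\varepsilon$ such that ZCC satisfies*
$$R_T(\theta)\le(C(\theta)+\varepsilon)\log T\quad\text{for all }\theta\in\Theta\text{ and }T\ge T_\varepsilon .$$
*Hence, letting $\varepsilon$ decrease slowly enough with $T$, we have $R_T(\theta)\le C(\theta)\log T+o(\log T)$ uniformly on $\Theta$.*

The proof is in Appendix C. Uniformity allows us to remove the consistency requirement from the minimax and Bayes statements.

**Corollary 4.** *In Cases I–III, let $\Pi$ be a prior on $\Theta$ with an almost everywhere positive density. With infima over all algorithms,*
$$\lim_{T\to\infty}\frac{\inf\sup_\theta R_T(\theta)}{\log T}=\max_{\theta\in\Theta}C(\theta),\qquad\lim_{T\to\infty}\frac{\inf\int R_T\,d\Pi}{\log T}=\int C\,d\Pi .$$

*Proof.* Theorem 3 gives both upper bounds. For either criterion, choose horizons $T_n\ge2^n$ and nearly optimal algorithms that realize the lower limit. Their Bayes regret is $O(\log T_n)$, so they are consistent by Markov's inequality and the Borel–Cantelli lemma. Theorem 2 and Fatou's lemma give the Bayes lower bound. The minimax lower bound follows from Theorem 2 because $C$ is continuous (Lemma 5) and $\Theta$ is the closure of its interior. ∎

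**Scope:** the results are asymptotic, and we give no rate for the $o(\log T)$ term. They do not cover an unknown noise distribution or adversarial features. When $q_1<1$, feature distributions outside Cases II and III remain open.

## References

[1] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[2] M. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.

[3] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[4] A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. *JMLR*, 2019.

[5] J. Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. *NeurIPS*, 2021.

[6] A. den Boer and N. B. Keskin. Discontinuous demand functions: Estimation and pricing. *Management Science*, 2020.

[7] N. Cesa-Bianchi, T. Cesari, and V. Perchet. Dynamic pricing with finitely many unknown valuations. *ALT*, 2019.

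[8] F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond. arXiv:2503.01701, 2025.

[9] T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata, and J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. *NeurIPS*, 2025.

[10] J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[12] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[13] J. Komiyama, J. Honda, and H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NIPS*, 2015.

[14] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

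[15] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

[16] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

[17] M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.

[18] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.

[19] M. Ben-Or and A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). *FOCS*, 2008.

[20] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. *ICALP*, 2024.

[21] S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.

[22] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory*, 1979.

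[23] S. Borade, B. Nakiboğlu, and L. Zheng. Unequal error protection: An information-theoretic perspective. *IEEE Trans. Inf. Theory*, 2009.

[24] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

## A Basic Facts

A price in $(v_{k-1},v_k]$ with $k\le K$ has gap at least $q_K(v_k-p)$, and a price above $v_K$ earns nothing. Hence there is a constant $c_0>0$ with
$$\Delta_\theta(x,p)\ge c_0\min_k|p-v_k(x)|.\tag{7}$$

Fix a basis $\bar x_1,\dots,\bar x_d\in\mathcal X$ and $M\ge1$ such that $\|u\|\le M\max_l|\langle u,\bar x_l\rangle|$ for all $u$. Let $V_l$ be the ball of radius $r_0=1/(4M)$ around $\bar x_l$. These balls have positive mass, and
$$\|u\|\le2M\max_l|\langle u,x_l\rangle|\quad\text{whenever }x_l\in V_l\text{ for all }l.\tag{8}$$
In particular, they are disjoint.

**Lemma 5.** *The functions $(\theta,x)\mapsto c_\theta(x)$ and $\theta\mapsto C(\theta)$ are finite and continuous.*

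*Proof.* They are finite because sufficiently large weights on a basis satisfy (3) and (4), and $I_k(1-\alpha,\alpha)>0$. They are infima of continuous functions, hence upper semicontinuous.

Suppose $(\theta_n,x_n)\to(\theta,x)$. Each gap $\Delta_k^\pm$ at $(\theta,x)$ is at most $1+o(1)$ times its value at $(\theta_n,x_n)$, since it is either zero or a positive limit. This gives lower semicontinuity of $c$, and of $C$ in Case II. In Case I, continuity of $C$ follows from uniform continuity of $c$.

In Case III, optimally rescaling the probes of a design is a linear program with two constraints, so two probes suffice. Take nearly optimal two-probe designs at $\theta_n$, and pass to a subsequence along which the sites converge and the jumps are constant. Moving the sites to their limits preserves feasibility, and the same comparison of gaps applies. ∎

**Lemma 6.** *For $\delta\le1/2$, there is a routine $\mathrm{Coarse}(\delta)$ that takes $O(\log^2(1/\delta))$ rounds in expectation and returns $\hat\theta\in\Theta$ with $\mathbb P(\|\hat\theta-\theta\|>\delta)\le\delta$.*

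*Proof.* Suppose $\|\theta-\hat\theta\|\le\gamma$, and put $z_l=\langle\theta-\hat\theta,\bar x_l\rangle$. For each $l$ and each $y\in r_0\gamma\mathbb Z\cap[-2\gamma,2\gamma]$, post $\langle\hat\theta,x_t\rangle+\xi_K+y$ in $n$ rounds with $x_t\in V_l$. Post any price in the other rounds.

Offsets above $z_l+r_0\gamma$ never sell. Offsets at most $z_l-r_0\gamma$ sell with probability at least $q_K$. Thus, except with probability $(1-q_K)^n$, the largest offset that sells is within $2r_0\gamma$ of $z_l$. (Use $0$ if none sells.) Solving the $d$ linear equations gives a new estimate with error at most $2Mr_0\gamma=\gamma/2$.

Start from $\gamma=\operatorname{diam}\Theta$, repeat $O(\log(1/\delta))$ times with $n=O(\log(1/\delta))$, and project the result onto $\Theta$. ∎

## B Proof: Regret Lower Bound

*Proof of Lemma 1.* It suffices to treat almost every $\theta$ near an arbitrary interior point $\theta_0$. Decreasing $\eta$ only decreases the counts, so assume that the ball of radius $\eta$ around $\theta_0$ lies in $\Theta$.

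For (b), choose a unit vector $u\perp L$ and $\sigma\in(0,1]$ with $\langle u,x\rangle\ge\sigma$ on $\mathcal X\setminus L$. For (a), put $\sigma=1$. Slice the open ball of radius $\sigma\eta/16$ around $\theta_0$ by translates of $L^\perp$. The set where the claim fails is measurable. By Fubini's theorem, it is enough to show that it is null within almost every slice $\Sigma$. Let $\lambda$ be the right-hand side of the claim.

**First step (a reference environment):** we define a law $\tilde P$ of the history that is the same for all $\theta\in\Sigma$.

For (a), define a demand function as follows. On cells $U\subset L$, use $D_\theta$, which does not depend on $\theta\in\Sigma$. On the other cells, use $\rho_{U,k}$ when $|p-\langle\theta_0,x\rangle-\xi_k|\le\eta/2$, and use $D_{\theta_0}$ otherwise. This demand equals $D_\theta$ outside these windows, and each window lies within $\eta$ of $v_k(x)$. Let $\tilde P$ be the law of the algorithm's history under this demand.

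For (b), take $\tilde P=P_{\theta'}$, where $\theta'\in\Sigma+\eta u/2$ is a point at which the regret is $o(T^\epsilon)$ for all $\epsilon$. Such a point exists for almost every slice. For $\theta\in\Sigma$ we have $\theta'-\theta\perp L$ and $\eta/4\le\|\theta'-\theta\|\le\eta$. Moreover, $0<\langle\theta'-\theta,x\rangle\le\eta$ on $\mathcal X\setminus L$. The two demands therefore differ only for $x\notin L$ and prices in $(v_k,v_k+\eta]$. Where they differ, they equal $q_{k+1}$ and $q_k$.

In both parts, the chain rule shows that the sum in the lemma is at least $\mathrm{KL}(P_\theta\|\tilde P)/\log T$.

**Second step (low regret identifies $\theta$):** fix $\epsilon\in(0,1)$ and let $c_1=\min_l\mu(V_l)/2$. Let $A_T(\theta)$ be the event that every $V_l$ is visited at least $c_1T$ times and $\sum_t\Delta_\theta(x_t,p_t)\le T^\epsilon$. Consistency gives $P_\theta(A_T(\theta))\to1$ for almost every $\theta$.

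For $i\le\lceil c_1T\rceil$, group the $i$-th visits to $V_1,\dots,V_d$ into a tuple. Call a tuple *close to $\theta$* if each of its prices is within $2T^{\epsilon-1}/(c_0c_1)$ of a valuation under $\theta$. By (7), on $A_T(\theta)$ at least half of the tuples are close to $\theta$.

By (8), the parameters to which a given tuple is close lie in $K^d$ sets of diameter $O(T^{\epsilon-1})$. Averaging over the tuples shows that every history satisfies
$$\operatorname{vol}\{\theta\in\Sigma:A_T(\theta)\text{ occurs}\}=O\big(T^{(\epsilon-1)\operatorname{codim}L}\big).$$

In part (b), (8) also shows that each tuple has a feature $x$ with $\eta/(8M)\le|\langle\theta'-\theta,x\rangle|\le\eta<s/2$. If the tuple is close to $\theta$, the corresponding price is at a constant distance from all valuations under $\theta'$. By (7), any history in any $A_T(\theta)$ with $\theta\in\Sigma$ has total gap $\Omega(T)$ under $\theta'$. By Markov's inequality, such histories have $\tilde P$-probability $O(T^{\epsilon-1})$.

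In both parts we obtain
$$\int_\Sigma\tilde P(A_T(\theta))\,d\theta=O\big(T^{(\epsilon-1)\lambda}\big).$$

**Last step:** since $\sum_nT_n^{-\epsilon}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that almost every $\theta\in\Sigma$ eventually satisfies $\tilde P(A_T(\theta))\le T^{(\epsilon-1)\lambda+\epsilon}$. By data processing,
$$\mathrm{KL}(P_\theta\|\tilde P)\ge P_\theta(A_T(\theta))\log\frac1{\tilde P(A_T(\theta))}-\log2\ge\big((1-\epsilon)\lambda-\epsilon-o(1)\big)\log T .$$
Let $\epsilon\to0$ along a sequence. ∎

*Proof of Theorem 2.* For each $\eta$ in a sequence tending to zero, fix a partition with cells of diameter at most $\eta$. Only countably many subspaces are spanned by relatively open subsets of $\mathcal X$, because each is spanned by finitely many members of a countable base. These subspaces include all flats. Apply Lemma 1 to all of them, with all choices of $\rho_{U,k}\in(0,1)$ that are rational or equal to $q_k$. Fix $\theta$ outside the resulting null set, and assume $\gamma=\liminf R_T(\theta)/\log T<\infty$.

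Let $x_{U,k}$ minimize $\Delta_k^-$ on the closure of $U$. A round counted by $a_{U,k}$ has gap at least $\Delta_k^-(x_{U,k})$. A round counted by $b_{U,k}$ has gap at least $(1-O(\eta))\Delta_k^+(x_{U,k})$.

Pass to a subsequence that realizes $\gamma$ and along which all $a_{U,k}$ and $b_{U,k}$ converge in $[0,\infty]$. Keep the same names for the limits. Then every $b_{U,k}$ is finite, $a_{U,k}=\infty$ only if $\Delta_k^-(x_{U,k})=0$, and
$$\sum_{U,k}\big[a_{U,k}\Delta_k^-(x_{U,k})+b_{U,k}\Delta_k^+(x_{U,k})\big]\le(1+O(\eta))\gamma .\tag{9}$$
In Lemma 1(a), take $\rho_{U,k}=q_k$ when $a_{U,k}=\infty$, and optimize over rationals otherwise. This gives
$$\sum_{U\not\subset L}\sum_kI_k(a_{U,k},b_{U,k})\ge\operatorname{codim}L,\tag{10}$$
provided that no term has both $a_{U,k}=\infty$ and $q_k=1$.

**Cases II and III:** the proviso holds automatically. For small $\eta$ and any flat $L$, we have $U\not\subset L$ exactly when $x_{U,k}\notin L$. Multiply all weights by $1+\eta$ and replace the infinite ones by large finite numbers. By (10) and Lemma 1(b), the resulting design is feasible. Thus $C(\theta)\le(1+O(\eta))\gamma$, and we let $\eta\to0$.

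**Case I:** let $L_t=\operatorname{span}\{x\in\mathcal X:c_\theta(x)<t\}$ and $t_l=\inf\{t:\dim L_t\ge l\}$. For any $\epsilon>0$, we can successively choose independent vectors $x_l$ with $c_\theta(x_l)<t_l+\epsilon$. Hence
$$C(\theta)\le\sum_lt_l=\int_0^\infty\operatorname{codim}L_t\,dt .$$
Let $\omega$ be the largest oscillation of $c_\theta$ on sets of diameter $\eta$. If $t>0$ and $U\not\subset L_{t+\omega}$, then $c_\theta(x_{U,k})\ge t$. This excludes $a_{U,1}=\infty$, since $\Delta_1^-=0$ and $\kappa_1=\infty$ would force $c_\theta(x_{U,1})=0$. So (10) applies to $L_{t+\omega}$.

Each term of (9) is at least $c_\theta(x_{U,k})I_k(a_{U,k},b_{U,k})$. Therefore
$$(1+O(\eta))\gamma\ge\int_0^\infty\sum_{U,k:\,c_\theta(x_{U,k})\ge t}I_k(a_{U,k},b_{U,k})\,dt\ge\int_0^\infty\operatorname{codim}L_{t+\omega}\,dt\ge C(\theta)-d\omega .$$
By Lemma 5, $\omega\to0$ as $\eta\to0$. ∎

## C Optimality of ZCC

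### C.1 Construction of plans

For a search $(x,k,\alpha)$, let
$$\beta_k(\alpha)=\mathrm{kl}(\bar q,q_k)/I_k(1-\alpha,\alpha).$$
For a site $x$ of a plan, let $\pi(x)$ be the fraction of $B_1,\dots,B_N$ that contain a search at $x$. Define the evidence at $x$ by
$$E(x)=\frac1N\sum_{j=1}^N\ \sum_{\text{searches at }x\text{ in }B_j}\beta_k(\alpha)+\sum_{\text{checks at }x}w\kappa_k .$$

Call $x$ *thick* if the ball of radius $\varrho$ around it has mass at least $\varrho^{d+1}$ for all small $\varrho$. The dyadic cubes of side $2^{-n}$ with mass below $2^{-n(d+1/2)}$ have total mass $O(2^{-n/2})$. By the Borel–Cantelli lemma, $\mu$-almost every point is thick.

A plan is *safe* if its sites are thick and one of the following holds.

- **(S1)** We are in Case II, and $\sum_{x\notin L}(\pi(x)+E(x))>\operatorname{codim}L+1$ for every face $L$.
- **(S2)** Any $d$ distinct sites are linearly independent, and $\sum_{x\notin F}E(x)>1$ for every set $F$ of $d-1$ sites.

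**Lemma 7.** *For every $\varepsilon>0$, there is a finite family of safe plans whose least cost is at most $C(\theta)+\varepsilon$ at every $\theta\in\Theta$.*

*Proof.* The cost of a plan is continuous in $\theta$, and so is $C$. Safety does not depend on $\theta$. By compactness, it suffices to construct safe plans of cost arbitrarily close to $C(\theta)$ for one fixed $\theta$.

**Case I.** Take $N=1$ and nearly optimal searches in (2). Move their sites to nearby thick points, which preserves independence. Add a check $(x,1,w)$ with small $w$ at each site. Since $\kappa_1=\infty$, (S2) holds.

**Case II.** Take a nearly optimal design and write $I_i=I_{k_i}(a_i,b_i)$. We use the following theorem of Edmonds [24]. In a matroid of rank $d$, a nonnegative vector $y$ dominates a convex combination of indicator vectors of bases if and only if
$$\sum_{i\notin F}y_i\ge d-\operatorname{rank}F\quad\text{for every subset }F .$$
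By (3), the vectors $x_i$ span $\mathbb R^d$ and $(I_i)$ satisfies this condition. So for any $\epsilon>0$, there is a rational convex combination $(\pi_i)$ of bases with $\pi_i\le(1+\epsilon)I_i$.

Realize this combination as a periodic sequence, in which probe $i$ becomes the search $(x_i,k_i,\alpha_i)$ with $\alpha_i=b_i/(a_i+b_i)$. Only probes with $I_i>0$ occur, and they have $0<\alpha_i<1$. Put $\phi_i=\pi_i/I_i$, or $\phi_i=0$ if $I_i=0$. Add the check $(x_i,k_i,w_i)$ with $w_i=(1+\epsilon-\phi_i)b_i$ whenever this weight is positive.

The searches of probe $i$ cost $\phi_i(a_i\Delta^-_{k_i}+b_i\Delta^+_{k_i})$, so the plan costs at most $1+\epsilon$ times as much as the design. By (1),
$$\pi_i(1+\beta_{k_i}(\alpha_i))+w_i\kappa_{k_i}=(1+\epsilon)b_i\kappa_{k_i},\tag{11}$$
where the first term is zero if $\pi_i=0$. Now (4) gives (S1).

**Case III.** Take $\epsilon\in(0,1)$ and a nearly optimal design. Split its probes into equal parts until $(1+\epsilon)b_i\kappa_{k_i}\le\epsilon$ for each part. In particular, $I_i\le1$. Move the parts one at a time to nearby thick points so that any $d$ of them are independent. This is possible because proper subspaces have no mass. Neither operation changes (3) or (4), and the cost changes arbitrarily little.

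A set $F$ of parts with rank below $d$ has $|F|=\operatorname{rank}F$, so $\sum_{i\notin F}I_i\ge d-\operatorname{rank}F$. The construction of Case II therefore applies. By (11) and (4),
$$\sum_xE(x)\ge(1+\epsilon)(d+1)-d=1+\epsilon(d+1).$$
Removing $d-1$ sites loses at most $\epsilon(d-1)$, which gives (S2). ∎

### C.2 Regret analysis of ZCC

Fix the family from Lemma 7 and let $T$ be large. All asymptotic notation below is uniform in $\theta$, the stage and the past. For the analysis, we let Steps 1 and 2 and each call of Coarse run to completion, and we allow each selling phase up to $T$ rounds. This can only increase the regret.

Let $\mathcal P$ be the event that Step 3 is reached. On $\mathcal P$, the test on $\|\hat\theta_j-\hat\theta_{j-1}\|$ ensures
$$\|\hat\theta_m-\hat\theta_j\|\le3\delta_j\qquad(0\le j\le m).\tag{12}$$
On $\mathcal P$, write $u=\theta-\hat\theta_m$ and $H_u=\{x:\langle u,x\rangle<-\delta_m\}$. Call $u$ *hidden* if $\mu(H_u)<r^{d+1}$.

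Call a site $x$ *blind at stage $j\ge2$* if
$$\langle\theta-\hat\theta_{j-1},x'\rangle\ge\delta_{j-2}/2\quad\text{for all }x'\in\mathcal X\text{ with }\|x'-x\|\le r .$$
At a blind site, every query of the stage is priced below the targeted valuation $v_k$. We use three lemmas, which are proved after the theorem.

**Lemma 8.** *Suppose $\|\theta-\hat\theta_{j-1}\|\le\delta_{j-1}$. With conditional probability $1-e^{-\Omega(h^{1/3})}$, stage $j$ does not abort, $\|\theta-\hat\theta_j\|\le\delta_j$, and the gaps of its queries sum to at most*
$$h\sum_{(x,k,\alpha)\in B_j}c_\theta(x,k,\alpha)+h\sum_{(x,k,w)}w\Delta_k^+(x)+o(h).$$

**Lemma 9.** *At a site that is blind at stage $j$, the following bounds hold conditionally on the past.*

*(a) A search returns with probability at most $e^{-h\beta_k(\alpha)+o(h)}$.*

*(b) It returns a value in a prescribed interval of length $2\delta_j$ with probability at most $e^{-h(1+\beta_k(\alpha))+o(h)}$.*

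*(c) A check passes with probability at most $e^{-hw\kappa_k+o(h)}$.*

**Lemma 10.** *For $0\le i\le m$, conditionally on Step 1,*
$$\mathbb P(\mathcal P,\ u\text{ is hidden},\ \|u\|>\delta_i)\le e^{-(m-i)h+O(h)} .$$

*Proof of Theorem 3.* Let $\mathcal G$ be the event that $\|\theta-\hat\theta_0\|\le\delta_0$ and the conclusion of Lemma 8 holds at every stage. Then
$$\mathbb P(\mathcal G^c)\le\delta_0+me^{-\Omega(h^{1/3})}=o(\log^{-2}T).$$

**Step 1.** By Lemma 6, its expected cost is $O(h^3)=o(\log T)$. Also, $\mathbb E\|\theta-\hat\theta_0\|=O(\delta_0)$.

**Step 2.** There are at most $O(\log T)$ queries. Given Step 1, each has expected waiting time at most $r^{-d-1}$. By (5), a waiting round has gap at most $2\delta_0$ unless Step 1 failed, which has probability at most $\delta_0$. Waiting thus costs $O(\delta_0r^{-d-1}\log T)=o(1)$.

On $\mathcal G$, the selected plan has cost at most $C(\theta)+\varepsilon+O(\delta_0)$. Since $mh=\log T+O(h)$, its queries cost at most $(C(\theta)+\varepsilon+o(1))\log T$. The queries on $\mathcal G^c$ contribute $o(1)$ in expectation.

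**Step 3, rounds in $H_u$.** There are none on $\mathcal G$. In general, (5) and Hoeffding's inequality show that Step 3 aborts by the $\lceil\log^2T\rceil$-th visit to $H_u$, except with probability $e^{-g^2\log^2T/2}\le1/T$. These rounds therefore cost $O(\log^2T)\,\mathbb P(\mathcal G^c)=o(1)$.

**Step 3, other rounds.** Each has gap at most $\|u\|+\delta_m$, and $T\delta_m\le\delta_0$. By (12), $\|u\|\le\|\theta-\hat\theta_0\|+3\delta_0$.

If $u$ is not hidden, the conditional expected duration of Step 3 is $O(r^{-d-1}\log^2T)$. This case contributes $O(\delta_0r^{-d-1}\log^2T)=o(1)$.

For hidden errors, split according to the size of $\|u\|$. By Lemma 10, $T\,\mathbb E[\|u\|;\,\mathcal P,\ u\text{ hidden}]$ is at most
$$T\delta_m+T\sum_{i=1}^m\delta_{i-1}e^{-(m-i)h+O(h)}+Te^{-mh+O(h)}\,\mathbb E\big[\|\theta-\hat\theta_0\|+3\delta_0\big]\le m\delta_0e^{O(h)}=o(1).$$

**Step 4.** On $\mathcal G$, given the features of Step 3, its answers are independent with means at least $q_{\hat k(x_t)}$. By Sauer's lemma, halfspaces cut out at most $(T+1)^{d+1}$ subsets of the rounds seen at any given time. Hoeffding's inequality bounds the probability of a false abort by $T(T+1)^{d+1}e^{-g^2\log^2T/2}$.

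Step 4 is thus reached with probability $o(\log^{-2}T)$. By Lemma 6 and (5), its conditional expected cost is $O(\log^2T)$.

Adding the terms gives $R_T(\theta)\le(C(\theta)+\varepsilon+o(1))\log T$ uniformly in $\theta$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the theorem. ∎

*Proof of Lemma 8.* Consider one search, with target $z=\langle\theta-\hat\theta_{j-1},x\rangle\in[-\delta,\delta]$. Rescale its initial interval to $[0,1]$. The target becomes $Z=\zeta+z/\ell$, whose law is within total variation $e^{-\sqrt h}$ of the uniform law.

We first analyse an ideal run. In it, $Z$ is uniform, and a query at $y$ sells with probability $q_k$ if $y\le Z$ and with probability $q_{k+1}$ otherwise. Then $f_t$ is the posterior density of $Z$, and $Y_1,\dots,Y_n$ are i.i.d. Bernoulli with mean $\bar q$.

Let $n_+=\#\{t\le n:y_t>Z\}$, and recall that $n=O(h)$. Apply Hoeffding's inequality to the $Y_t$, and Azuma's inequality twice conditionally on $Z$. The increments are almost surely bounded. With probability $1-e^{-\Omega(h^{1/3})}$, each of the following has absolute value at most $h^{2/3}$:
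$$\sum_tY_t-n\bar q,\qquad\sum_tY_t-(n-n_+)q_k-n_+q_{k+1},$$
$$\log f_n(Z)-(n-n_+)\,\mathrm{kl}(q_k,\bar q)-n_+\,\mathrm{kl}(q_{k+1},\bar q).$$
The first two bounds give $n_+=\alpha n+O(h^{2/3})$. The third then gives
$$\log f_n(Z)\ge nI_k(1-\alpha,\alpha)-O(h^{2/3})\ge h+2\sqrt h .$$
The density $f_n$ is constant on each piece. Hence the piece containing $Z$ has length at most $e^{-h-2\sqrt h}$, which is $\delta e^{-h-\sqrt h}$ in the original units. Its posterior mass is below $e^{-\sqrt h}$ with probability at most $(n+1)e^{-\sqrt h}$. The binary search finds this piece with probability $1-e^{-\Omega(\sqrt h)}$, using $o(h)$ queries. On these events (6) holds, and the output is within $\delta_je^{-\sqrt h}$ of $z$.

In the real run, all prices are within $\ell+\delta<s$ of $v_k(x_t)$, so only the levels $q_k$ and $q_{k+1}$ occur. Using $x_t$ in place of $x$ moves the rescaled target by at most $r$. The two runs can therefore be coupled to agree, apart from the total variation error above, unless some $y_t$ is within $r$ of $Z$. Since $f_t\le e^{O(h)}$, that event has probability at most $2nre^{O(h)}=e^{-h^{5/4}+O(h)}$.

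Each query has gap $\Delta_k^\pm(x)+O(\ell+r)$, according to its side of the jump. The estimate of $n_+$ shows that the search costs $hc_\theta(x,k,\alpha)+o(h)$.

If all $d$ searches succeed, then $\|\theta-\hat\theta_j\|=O(\delta_je^{-\sqrt h})\le\delta_j$, and the test on $\|\hat\theta_j-\hat\theta_{j-1}\|$ passes. Every check price then lies in $[v_k+\delta_j,v_k+3\delta_j]$ and sells with probability $q_{k+1}$. Each check passes with probability $1-e^{-\Omega(h^{1/3})}$ and costs $hw\Delta_k^+(x)+o(h)$. ∎

*Proof of Lemma 9.* At a blind site, every query sells with conditional probability at least $q_k$. If $q_k=1$, every answer is a sale, so both searches and checks abort. Assume now that $q_k<1$. Part (c) is then the Chernoff bound.

For a search, condition on $\zeta$ and define
$$\Lambda(z)=\prod_{t\le n:\,y_t>z}\frac{P_{q_{k+1}}(Y_t)}{P_{q_k}(Y_t)} .$$
Each ratio is decreasing in $Y_t$ and has mean one when the sale probability is $q_k$. Hence $\mathbb E\Lambda(z)\le1$ for every $z$. On the initial interval $W_0$,
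$$f_n(z)=\frac{\Lambda(z)}{\ell}\prod_{t\le n}\frac{P_{q_k}(Y_t)}{P_{\bar q}(Y_t)} .$$
Under the first condition of (6), the last product equals $e^{-n\,\mathrm{kl}(\bar q,q_k)+O(h^{2/3})}$, which is at most $e^{-h\beta_k(\alpha)+o(h)}$.

Let $W$ be a fixed interval. If the search returns with $J\subset W$, the third condition of (6) forces
$$\frac1\ell\int_{W\cap W_0}\Lambda\ge e^{h\beta_k(\alpha)-o(h)} .$$
By Markov's inequality, this has probability at most $(|W|/\ell)\,e^{-h\beta_k(\alpha)+o(h)}$. For (a), take $W=W_0$. For (b), extend the prescribed interval by $\delta_j$ on each side, so that $|W|/\ell\le4e^{-h}$. ∎

*Proof of Lemma 10.* We may assume $i\le m-3$. Conditioning on Step 1 fixes the plan.

**Plans satisfying (S2).** By linear independence, there is a constant $\sigma>0$ such that, for every $u$, all sites outside some set $F$ of $d-1$ sites satisfy $|\langle u,x\rangle|\ge\sigma\|u\|$.

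Work on the event of the lemma. On the $r$-ball around a site outside $F$, the function $\langle u,\cdot\rangle$ has constant sign and absolute value at least $(\sigma-r)\|u\|>\delta_{i+1}$. The sign is positive, because $u$ is hidden and the site is thick. By (12), every site outside $F$ is blind at every stage $j\ge i+3$.

Fix $F$ and a block of $N$ consecutive stages. By Lemma 9(a) and (c), the conditional probability that these sites are blind throughout the block and no stage aborts is at most
$$\exp\Big(-Nh\sum_{x\notin F}E(x)+o(h)\Big)\le e^{-Nh}.$$
Multiply over $\lfloor(m-i-2)/N\rfloor$ disjoint blocks and sum over the finitely many sets $F$.

**Plans satisfying (S1).** For large $T$, each $r$-ball around a site contains no other point of $\mathcal X$, and a hidden $u$ satisfies $\langle u,x\rangle\ge-\delta_m$ on all of $\mathcal X$. Define
$$S_j=\{x\in\mathcal X:\langle u,x\rangle\le\delta_j\}.$$
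These sets decrease with $j$. So the sequence $(S_0,\dots,S_m)$ has at most $(m+2)^{|\mathcal X|}=e^{o(h)}$ possible values. Fix a value that can occur on the event of the lemma.

Call a stage $j\ge i+2$ *regular* if $S_{j-2}=S_j$. At most $2|\mathcal X|$ of these stages are not regular, and consecutive regular stages have the same $S_j$. Thus all but $O(1)$ of the stages after $i$ can be grouped into disjoint blocks of $N$ consecutive regular stages. Each block has a common set $S$. Write $L=\operatorname{span}S$.

At a regular stage $j$, we have $|\langle u,x\rangle|\le\delta_j$ on $S$, so the projection $u_L$ of $u$ onto $L$ has norm $O(\delta_j)$. On the other hand, $\|u\|$ and all $\langle u,x\rangle$ with $x\in\mathcal X\setminus S$ exceed $\delta_{j-2}=e^{2h}\delta_j$. Hence $u-u_L$ is nonzero, orthogonal to $L$, and positive on $\mathcal X\setminus S$. It follows that $L$ is a face and $\mathcal X\cap L=S$.

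By (12), the following event $\mathcal E_j$ then occurs. It is determined by the end of stage $j$.

- Stage $j$ does not abort.
- Every site outside $L$ is blind at stage $j$.
- $|\langle\theta-\hat\theta_j,x\rangle|\le4\delta_j$ for all $x\in S$.

On $\mathcal E_j$, the estimate $\hat\theta_j$ lies within $2\delta_{j-1}$ of $\hat\theta_{j-1}$ and within $O(\delta_j)$ of $\theta+L^\perp$. This region is determined before the stage begins, and it can be covered by $O(e^{h\operatorname{codim}L})$ balls of radius $\delta_j$. Once the ball containing $\hat\theta_j$ is specified, each output $z_x$ is confined to an interval of length $2\delta_j$. A union bound over the balls, with Lemma 9(b) and (c), gives
$$\mathbb P(\mathcal E_j\mid\text{past})\le\exp\Big(h\Big[\operatorname{codim}L-\sum_{\substack{(x,k,\alpha)\in B_j\\ x\notin L}}(1+\beta_k(\alpha))-\sum_{\substack{(x,k,w)\\ x\notin L}}w\kappa_k\Big]+o(h)\Big).$$
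Over one block, the product of these bounds is
$$\exp\Big(Nh\Big[\operatorname{codim}L-\sum_{x\notin L}(\pi(x)+E(x))\Big]+o(h)\Big),$$
which is at most $e^{-Nh}$ by (S1). Multiplying over the blocks and summing over the $e^{o(h)}$ sequences gives $e^{-(m-i)h+O(h)}$. ∎
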